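# THE BERNSTEIN–VON MISES THEOREM AND ITS FAILURE FOR COX REGRESSION WITH A MONOTONE GAMMA PROCESS BASELINE

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* The limiting posterior distribution of the regression coefficient is found for the Cox model of James (2003) with the Dykstra–Laud kernel. Covariates and follow-up are bounded. The prior has a scale bounded above and below and a finite shape measure obeying power bounds. The true baseline hazard is any bounded nondecreasing function that is positive after time zero. The posterior contracts at the rate $n^{-1/2}$. The Bernstein–von Mises theorem holds if and only if the weighted mean covariate of the population at risk is constant on every interval where the baseline is constant. Otherwise these intervals contribute explicit random factors to the limit. For one covariate with a nonzero effect and censoring independent of it, a single such interval makes the limit non-normal and exaggerates the effect. The limiting coverage of equal-tailed credible intervals then tends to zero exponentially fast as the shape measure is scaled up. Exponential lifetimes provide an example.

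*AMS subject classifications.* Primary 62G20; secondary 62F15, 62N02.

*Key words and phrases.* Bernstein–von Mises theorem, Cox model, infinite-dimensional Lebesgue measure, monotone hazard, weighted gamma process.

## 1. Introduction

James (2003), extending Lo and Weng (1989), derives the posterior distribution for semiparametric models with a hazard $\int k(t,v)\mu(dv)$, where $\mu$ is a weighted gamma measure. The main application is Cox regression, and the first kernel considered is that of Dykstra and Laud (1981), $k(t,v)=I\{v\le t\}$. The posterior of the regression coefficient $\eta$ is given exactly, as a sum over partitions of the data. A natural strengthening would be a Bernstein–von Mises theorem, saying that this posterior is asymptotically the normal law supplied by Cox's partial likelihood.

This article determines when that strengthening is true for the Dykstra–Laud kernel, under assumptions (A1)–(A3) below. Theorem 2 gives the limiting posterior, with no smoothness assumption on the true baseline. Theorem 3 gives a necessary and sufficient condition for agreement with Cox's normal law. When censoring is independent of the covariates, the condition is that the baseline be strictly increasing or that the covariates have no effect. Theorem 4 shows, for one covariate, that the resulting loss of coverage can be arbitrarily severe.

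Bernstein–von Mises theorems for the Cox model are known for other priors: neutral to the right processes (Kim, 2006), Gaussian processes (Castillo, 2012), and histogram and wavelet priors (Ning and Castillo, 2024). For mixture hazards without covariates, Drăghici and Ramamoorthi (2003) and De Blasi, Peccati and Prünster (2009) prove consistency. For monotone Dirichlet mixtures, Donnet, Rivoirard, Rousseau and Scricciolo (2017) obtain the $L_1$ rate $(\log n/n)^{1/3}$, and Jongbloed, van der Meulen and Pang (2021) obtain pointwise rates. No limit theorem for $\eta$ under the present priors seems to be available. The usual method, as in Castillo and Rousseau (2015), shifts the prior in the least favourable direction. Here the prior lives on monotone pure jump functions, and that shift generally leaves this class.

Several ingredients have antecedents. The infinite-dimensional Lebesgue measure is due to Tsilevich, Vershik and Yor (2001). Lemma 1 is an elementary inequality version of the quasi-invariance formulae of von Renesse and Sturm (2009) and von Renesse, Yor and Zambotti (2008). Theorem 1 is a posterior counterpart of results of Marshall (1970) and Kiefer and Wolfowitz (1976) for the least concave majorant. Flat regions are known to change the limit of the Grenander estimator (Carolan and Dykstra, 1999). In finite dimensions, Bochkina and Green (2014) show that the prior can survive in the limit at a boundary point.

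Section 2 treats the prior. Section 3 proves two posterior inequalities for given $\eta$, and section 4 uses them to compare the marginal and partial likelihoods. Section 5 analyses intervals where the baseline is constant. Section 6 contains the limit theorems and the coverage bound.

1.1 *The model.* The observations $(T_i,D_i,Z_i)$, $i\le n$, are independent copies of $(T,D,Z)$, where $T=\min(T^\circ,U)$ and $D=I\{T^\circ\le U\}$. Given $Z\in\mathbb R^d$, the lifetime $T^\circ$ and the censoring time $U\in(0,1]$ are independent, and $T^\circ$ has hazard $\lambda_0(t)\exp(\eta_0\cdot Z)$ on $[0,1]$.

Under the prior, $\lambda(t)=\mu[0,t]$, where $\mu$ has the weighted gamma law $\mathcal G_{\alpha,\beta}$ with shape $\alpha$ and scale $\beta$. The coefficient $\eta$ is independent of $\mu$ and has density $\pi$. Throughout, $c$ and $C$ denote positive constants whose values may change, and the following are assumed.

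- **(A1)** $Z$ is bounded, $P(U=1)>0$, and the covariance matrix of $Z$ given $U=1$ is nonsingular.
- **(A2)** $\lambda_0$ is nondecreasing, bounded, and positive on $(0,1]$.
- **(A3)** $\alpha$ is finite and, for some $p\ge1$, $c|I|^p\le\alpha(I)\le C|I|^{1/p}$ for all intervals $I\subset(0,1]$. Also $c\le\beta\le C$, and $\pi$ is continuous and positive at $\eta_0$.

An atom of $\alpha$ at zero is allowed but not required.

Let $N$ be the counting measure of the uncensored times, and put
$$Y_\eta(t)=\sum_{i=1}^n I\{T_i\ge t\}\exp(\eta\cdot Z_i),\qquad y_\eta(t)=EY_\eta(t)/n .$$
With derivatives taken in $\eta$ at $\eta_0$, define
$$\mathbf e(t)=\nabla\log y_\eta(t),\qquad \nu(dt)=\lambda_0(t)y_{\eta_0}(t)\,dt,\qquad \Sigma=\int\nabla^2\log y_\eta\,d\nu .$$
The function $\mathbf e$ is the weighted mean covariate of the population at risk. It is left-continuous and of bounded variation. The matrix $\Sigma$ is the information of the partial likelihood
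$$\mathrm{PL}(\eta)=\prod_{D_i=1}\frac{\exp(\eta\cdot Z_i)}{Y_\eta(T_i)},$$
and is positive definite by (A1).

A *flat* is a maximal open interval $J\subset(0,1)$ on which $\lambda_0$ is constant. There may be infinitely many. On a flat, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(J,\nu)$, and $\mathbf e_J$ is $\mathbf e$ minus its $\nu$-average over $J$. The total variation of a function is denoted by $\mathrm{Var}$.

## 2. Weighted Gamma Measures and Changes of Level

Write $\mu(f)=\int f\,d\mu$. The Lebesgue measure of Tsilevich, Vershik and Yor (2001) is the $\sigma$-finite measure
$$\mathcal L(d\mu)=\exp\{\mu(1)\}\,\mathcal G_{\alpha,1}(d\mu).$$
Let $\mathcal L_I$ be its analogue with $\alpha$ restricted to $I$. These measures multiply over disjoint sets. Under $\mathcal L_I$ the mass $\mu(I)$ has density $x^{\alpha(I)-1}/\Gamma(\alpha(I))$, independently of $\mu/\mu(I)$. If $f>0$ and $\int|\log f|\,d\alpha<\infty$, then
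$$\exp\{-\mu(f)\}\,\mathcal L(d\mu)=\exp\Big\{-\int\log f\,d\alpha\Big\}\,\mathcal G_{\alpha,1/f}(d\mu). \tag{1}$$
Compare Lemma 1 of James (2003). The posterior $\Pi_\eta$ of $\lambda$ given $\eta$ therefore has $\mathcal L$-density proportional to $\exp H$, where
$$H(\lambda)=\int\log\lambda\,dN-\int\lambda Y_\eta\,dt-\mu(1/\beta). \tag{2}$$

A *change of level* is an increasing, piecewise $C^1$ bijection $\varphi$ of $[0,\infty)$ for which
$$\kappa(\varphi)=\sup|\log\varphi'|+\mathrm{Var}(\log\varphi')<\infty .$$

LEMMA 1. *The image of $\mathcal L$ under $\lambda\mapsto\varphi\circ\lambda$ lies between $\exp\{-C\kappa(\varphi)\}\mathcal L$ and $\exp\{C\kappa(\varphi)\}\mathcal L$. The same holds for $\lambda\mapsto\lambda(t)\varphi(\lambda/\lambda(t))$, for any $t\in(0,1]$. The first assertion also holds for the path of increments on $[0,x]$ or on $(x,1]$. The constant depends only on $\alpha[0,1]$.*

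PROOF. On a finite grid ending at $1$, the values $z_1<\dots<z_k$ of $\lambda$ have density proportional to $\prod(z_j-z_{j-1})^{a_j-1}$. Here $z_0=0$ and $a_j$ is the $\alpha$-mass of the $j$th cell. Let $s_j$ be the average slope of $\varphi$ on $[z_{j-1},z_j]$. The density at the image point times the Jacobian, divided by the original density, is
$$\prod_j s_j^{a_j}\ \prod_j\frac{\varphi'(z_j)}{s_j}.$$
Its logarithm has absolute value at most $\alpha[0,1]\sup|\log\varphi'|+\mathrm{Var}(\log\varphi')$.

For the second map, include $t$ in the grid and divide the arguments of $\varphi$ by $\lambda(t)$. The Jacobian matrix is triangular after reordering. The only change is that the diagonal entry for $t$ is $\varphi(1)$, which adds at most $2\sup|\log\varphi'|$ to the bound.

These bounds do not depend on the grid, and $\mathcal L\{\lambda(1)\le r\}<\infty$ for every $r$. A monotone class argument completes the proof, which is the same on subintervals. □

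## 3. Posterior Inequalities for a Given Regression Coefficient

3.1 *Regular data.* Define
$$W_n(dt)=n^{-1/2}\{N(dt)-\lambda_0Y_{\eta_0}dt\},\qquad \Delta_n=n^{-1/2}\nabla\log\mathrm{PL}(\eta_0).$$
By the martingale theory of Andersen and Gill (1982), $(W_n[0,\cdot],\Delta_n)$ converges in distribution to $(W,\Delta)$. Here $W$ is Brownian motion with variance function $\nu[0,t]$, and $\Delta\sim N(0,\Sigma)$ is independent of $W$. Moreover, Cox's estimator satisfies $\sqrt n(\hat\eta-\eta_0)=\Sigma^{-1}\Delta_n+o_P(1)$. For $f$ of bounded variation, $W(f)=\int f\,dW$ is defined by integration by parts.

Call a sequence of data sets *regular* if the following hold for some $B<\infty$.

- **(R1)** $W_n[0,\cdot]$ converges uniformly to a continuous $W$, and $\Delta_n\to\Delta$.
- **(R2)** At $\eta_0$, the function $Y_\eta/n$ and its first two derivatives are uniformly within $B/\sqrt n$ of $y_\eta$ and its derivatives.
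- **(R3)** $|W_n(I)|\le B|I|^{1/3}$ for all intervals with $|I|\ge1/n$, and $\int\{1+n(1-t)\}^{-1}N(dt)\le B\log n$.
- **(R4)** The posterior of $\eta$ converges weakly to the point mass at $\eta_0$.

LEMMA 2. *Every sequence of sample sizes tending to infinity has a subsequence along which the data sets can be realised on one probability space so as to be almost surely regular.*

PROOF. By Skorokhod's representation, it suffices to show that the least $B$ in (R2) and (R3) is tight, and that (R4) holds in probability. Donsker's theorem handles (R2). The integral in (R3) has mean $O(\log n)$.

For a dyadic interval $I$ of length $\ell\ge1/(4n)$ and for $B\ge1$, Bernstein's inequality gives
$$P\{|W_n(I)|>B\ell^{1/3}\}\le2\exp(-cB\ell^{-1/6}).$$
The sum over all these intervals is small for large $B$. Any interval consists of at most two dyadic intervals of each such length and two end pieces. An end piece lies in a shortest dyadic interval $I'$ and contributes at most $|W_n(I')|+Cn^{-1/2}$. This handles (R3).

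For (R4) the argument of Schwartz (1965) is used. Put $\tilde Z=(1,Z)$ and $\vartheta=(\log\int_0^1\lambda,\eta)$. Under $(\eta,\lambda)$, the bounded statistic $\tilde ZI\{T=1,D=0\}$ has mean
$$E\big[\tilde ZI\{U=1\}\exp\{-\exp(\vartheta\cdot\tilde Z)\}\big].$$
By (A1) this is the gradient of a strictly concave function of $\vartheta$. It is therefore bounded away from its true value when $|\eta-\eta_0|\ge\epsilon$. Hoeffding's inequality gives tests against this alternative with uniformly exponentially small errors.

Next fix $\gamma>0$. Consider the event that $|\eta-\eta_0|\le\gamma$, that $\lambda\ge\lambda_0$ on $[n^{-2},1]$, and that $\int(\lambda-\lambda_0)_+\le\gamma$. Its conditions on $\lambda$ are ensured by confining the masses of $[0,n^{-2}],(n^{-2},1/k],(1/k,2/k],\dots$ to suitable fixed short intervals, with $k$ large and fixed. By section 2, its prior probability is at least $c_\gamma n^{-2p}$.

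With probability tending to one, no failure precedes $n^{-2}$. The likelihood ratio against the truth is then at least $\exp(-C\gamma n)$ on this event. Taking $\gamma$ small and using the tests proves (R4). □

Until section 6, a regular sequence is fixed and $n$ is large. Put
$$\eta=\eta_0+h/\sqrt n,\qquad \rho=1+|h|,$$
where $h=h_n$ is any sequence with $h_n=o(\sqrt n)$. Constants may depend on $B$. Expectation under $\Pi_\eta$ is written $E_\eta$, and convergence in probability refers to $\Pi_\eta$ unless stated otherwise. Note that $cn\le Y_\eta\le Cn$. Define the residual measure and its posterior mean by
$$R(dt)=n^{-1/2}\{N(dt)-\lambda Y_\eta\,dt\},\qquad \bar R=E_\eta R .$$

Theorem 3 of James (2003) attaches a latent variable $V_i\le T_i$ to each failure. Given these variables and $\eta$, the measure $\mu$ is weighted gamma with shape $\alpha+\sum\delta_{V_i}$ and scale $\{1/\beta(v)+\int_v^1Y_\eta\}^{-1}$. This scale is at most $C/\{1+n(1-v)\}$. Hence (R3) gives
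$$E_\eta\lambda(1)^2\le C\log^2n . \tag{3}$$

3.2 *An approximate score equation.* For $q>0$ and $0<u\le1$, define the ramp
$$\chi_{q,u}(z)=\min\{(z/q-1)_+/u,\,1\}.$$

LEMMA 3. *If $q$ is a positive constant, or a positive constant times $\lambda(t)$ for some fixed $t>0$, then*
$$\Big|E_\eta\int\chi_{q,u}(\lambda)\,dR\Big|\le\frac{C(u^{-1}+\log n)}{\sqrt n}.$$

PROOF. Let $\tilde\lambda=\lambda\{1+s\chi_{q,u}(\lambda)\}$. For small $|s|$ this is one of the maps in Lemma 1, with $\kappa\le C|s|/u$. Hence
$$E_\eta\exp\{H(\tilde\lambda)-H(\lambda)\}\le\exp(C|s|/u).$$
The function $\lambda\chi_{q,u}(\lambda)$ is nondecreasing and at most $\lambda(1)$. So (2) gives
$$H(\tilde\lambda)-H(\lambda)\ge s\sqrt n\int\chi_{q,u}(\lambda)\,dR-s^2n-C|s|\lambda(1).$$
Apply Jensen's inequality and (3), divide by $|s|$, and let $s\to0$ from either side. □

3.3 *A bound at all scales.* Choose $C_0$ so that $\lambda_0(1)|Y_{\eta_0}/Y_\eta-1|\le C_0|h|/\sqrt n$. For a nondecreasing path $\lambda$, let $A=A(\lambda)$ be the least number $A\ge1$ such that, for all $0\le s<t\le1$,
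$$\sqrt n\,\max\{\lambda(s)-\lambda_0(t),\ \lambda_0(s)-\lambda(t)\}\le C_0|h|+A(t-s)^{-2/3}. \tag{4}$$
It is essential below that the next bound has no logarithmic factor.

LEMMA 4. $E_\eta A^2\le C$.

PROOF. Let $(x,x']$ be a dyadic interval with left and right halves $I_1,I_2$, each of length $\ell\ge n^{-4/5}/8$. Put $u=z\ell^{-2/3}/\sqrt n$, where $z$ exceeds a large constant. Write $Y_\eta(I)=\int_IY_\eta\,dt$. Paths that are too high or too low will be mapped to paths of much greater posterior density.

*Paths that are too high.* Let $w=\lambda_0(x')+C_0|h|/\sqrt n+2u$, and consider the event $\lambda(x)\ge w+2u$. By (R3),
$$N(I)\le(w-u)Y_\eta(I)\quad\text{for all intervals with } I_1\subset I\subset[0,x']. \tag{5}$$
For $s\in[u/2,u]$, construct $\tilde\lambda$ by two operations, keeping all other increments.

- On $[0,x]$, apply the change of level with slope $1-s/(2u)$ on $[w,w+2u]$ and slope one elsewhere.
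- Rescale $\mu$ on $I_2$ so that its mass $X$ becomes $X+s$.

The function $\psi=\lambda-\tilde\lambda$ rises to $s$, equals $s$ on $I_1$, and falls to zero on $I_2$. Wherever $\psi>0$ one has $\tilde\lambda\ge w$, so that $\log(\lambda/\tilde\lambda)\le\psi/w$. Applying (5) to the level sets of $\psi$ gives
$$H(\tilde\lambda)-H(\lambda)\ge\int\psi\,(Y_\eta\,dt-dN/w)-Cu\ge\frac{cn\ell u^2}{1+u}-Cu\ge cz\ell^{-1/4}. \tag{6}$$
The last step uses $\min(n\ell,n\ell u)\to\infty$ and $\sqrt n\,\ell^{7/12}\ge c$.

Now take $s$ uniform on $[u/2,u]$, and put $a=\alpha(I_2)$. The shift sends the density $X^{a-1}$ to
$$\frac2u\int_{u/2}^u(X-s)^{a-1}I\{s<X\}\,ds\le4(1+a^{-1})X^{a-1},$$
as is seen by separating $X\le2u$ from $X>2u$. The change of level has bounded $\kappa$. By Lemma 1 and (A3), the averaged image of $\mathcal L$ is therefore at most $C\ell^{-p}\mathcal L$. Together with (6), this bounds the posterior probability of the event by
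$$C\ell^{-p}\exp(-cz\ell^{-1/4}). \tag{7}$$

*Paths that are too low.* Let $w=\lambda_0(x)-C_0|h|/\sqrt n-2u$, and consider the event $\lambda(x')\le w-2u$, which is empty unless $w\ge2u$. Now $N(I)\ge(w+u)Y_\eta(I)$ whenever $I_2\subset I\subset(x,1]$.

Add $s$ to the mass of $I_1$ by rescaling, and keep the increments on $[0,x]$ and $I_2$. After $x'$, set
$$\tilde\lambda=\lambda+s\min\{(w-\lambda)_+/(2u),1\}.$$
Given the path up to $x'$, this last operation is a change of level of the later increments, with bounded $\kappa$.

The function $\psi=\tilde\lambda-\lambda$ is unimodal and equals $s$ on $I_2$. Wherever $\psi>0$ one has $\tilde\lambda\le w$. Thus $H$ increases by at least $\int\psi\,(dN/w-Y_\eta\,dt)-Cu$, and (7) follows again.

The sum of (7) over the dyadic intervals is at most $C\exp(-cz)$. Every $[s,t]$ contains a dyadic interval of length at least $(t-s)/4$. So outside an event of probability $C\exp(-cz)$, (4) holds with $Cz$ in place of $A$ whenever $t-s\ge n^{-4/5}$. For shorter intervals it holds with $\{\lambda(1)+\lambda_0(1)\}n^{-1/30}$, and (3) applies. □

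Suppose that $\lambda$ varies by at most $L/\sqrt n$ on an interval $I$. Apply (4) between an interior point and points approaching the ends of $I$, and integrate. This gives
$$\sqrt n\int_I|\lambda-\lambda_0|\le(L+C_0|h|)|I|+6A|I|^{1/3}.$$
With (R1) and (R3), it follows that
$$\sup_{I'\subset I}|R(I')|\le C(L+|h|)|I|+CA|I|^{1/3}+o(1), \tag{8}$$
where $I'$ ranges over intervals and the $o(1)$ is uniform.

## 4. The Marginal Likelihood and the Partial Likelihood

THEOREM 1. *Along a regular sequence, $\sup_t|\bar R(t,1]|\le C\rho$. If $t\in[0,1]$ belongs to no flat, then $\bar R(t,1]=o(\rho)$.*

PROOF. The case $t=1$ is trivial. For $t=0$, use Lemma 3 with $u=1$ and $q\downarrow0$.

Let $0<t<1$, fix $L\ge1$, and take $u=L/\sqrt n$ and $q=\lambda(t)$. The difference between $\chi_{q,u}(\lambda)$ and the indicator of $(t,1]$ has variation at most two. It vanishes outside an interval $I\subset(t,1]$ adjoining $t$, on which $\lambda$ varies by at most $L\lambda(t)/\sqrt n$. Lemma 3 and (8) give
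$$|\bar R(t,1]|\le C/L+CE_\eta\big[\{L\lambda(t)+|h|\}|I|+A|I|^{1/3}\big]+o(1). \tag{9}$$
By (4), $(1-t)E_\eta\lambda(t)\le C$. Taking $L=1$ proves the first assertion. The second has three cases.

*(a) $\lambda_0$ is nonconstant on every $(t,t+\epsilon)$.* By (4), $\lambda(t+\epsilon)-\lambda(t)$ stays above a positive constant with probability tending to one. Hence $|I|\to0$ in probability. Since $A$ and $\lambda(t)$ are bounded in $L_2$, (9) gives $\limsup|\bar R(t,1]|/\rho\le C/L$. Now let $L\to\infty$.

*(b) $\lambda_0$ is nonconstant on every $(t-\epsilon,t)$.* Repeat the argument with $q=\lambda(t)/(1+u)$. The interval $I$ then lies to the left of $t$.

*(c) $\lambda_0$ jumps at $t$.* Choose constants $q,u$ with $\lambda_0(t-)<q<q(1+u)<\lambda_0(t+)$. By (4), the ramp agrees with the indicator outside an interval $I$ at $t$ of length at most $CA^{3/2}n^{-3/4}$, on which $\lambda\le C+CA/\sqrt n$. Therefore
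$$\sup_{I'\subset I}|R(I')|\le CA^{3/2}n^{-1/4}+CA|I|^{1/3}+o(1).$$
The right side has mean $o(1)$, and Lemma 3 completes the proof. □

Let $M(\eta)$ be the likelihood integrated over $\mu$. Define
$$F_n(h)=\log\frac{M(\eta)}{\mathrm{PL}(\eta)}-\log\frac{M(\eta_0)}{\mathrm{PL}(\eta_0)}.$$
The next lemma shows that only the flats contribute to its gradient.

LEMMA 5. *One has $\nabla F_n(h)=\sum_JS_{n,J}+o(\rho)$, where $|S_{n,J}|\le C\rho\,\mathrm{Var}_J(\mathbf e)$ and, for each flat $J$,*
$$S_{n,J}=\int_J\mathbf e\,d\bar R+o(\rho)=\int_J\mathbf e_J\,d\bar R+o(\rho).$$

PROOF. Differentiation gives $\nabla F_n(h)=\int\mathbf e_n\,d\bar R$, where $\mathbf e_n=\nabla\log Y_\eta$. The functions $\mathbf e_n$ have uniformly bounded variation, and $\sup|\mathbf e_n-\mathbf e|\le C\rho/\sqrt n$ by (R2). Approximating $W$ uniformly by smooth functions shows that $\int(\mathbf e_n-\mathbf e)\,dW_n\to0$.

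By (4), $E_\eta|\lambda(t)-\lambda_0(t)|$ is at most $C(1-t)^{-2/3}$ and tends to zero at interior continuity points of $\lambda_0$. Hence $\bar R-W_n$ has total variation $o(\sqrt n)$. Consequently
$$\nabla F_n(h)=\int\mathbf e\,d\bar R+o(\rho)=\mathbf e(0)\bar R(0,1]+\int_{[0,1)}\bar R(t,1]\,d\mathbf e(t)+o(\rho).$$
Set $S_{n,J}=\int_J\bar R(t,1]\,d\mathbf e(t)$. Theorem 1 gives the bound on $S_{n,J}$ and, by dominated convergence, the decomposition. The last assertion follows on integrating by parts and applying Theorem 1 at the ends of $J$. The atoms of $\bar R$ are $o(1)$ by (R1). □

## 5. The Posterior on a Flat

Fix a flat $J=(a,b)$ on which $\lambda_0=\lambda_J$. Constants may now depend on $J$. Define $\xi=\sqrt n(\lambda/\lambda_J-1)$ on all of $[0,1]$. On $J$, (4) and (R2) give
$$|\xi(t)|\le C|h|+CA\min(t-a,b-t)^{-2/3}, \tag{10}$$
$$R(dt)=W_n(dt)-(h\cdot\mathbf e+\xi)\,\nu(dt)+o(\rho+|\xi|)\,dt. \tag{11}$$
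Also $\lambda_0<\lambda_J$ before $a$, and $\lambda_0>\lambda_J$ after $b$. So (4) implies the following.

**(S)** If $L_n=o(\sqrt n)$, the length of $\{|\xi|<L_n\}\setminus J$ tends to zero, uniformly over paths with $A$ below any fixed bound.

5.1 *Large values of $h$.* For a unit vector $\theta$, let
$$d_J(\theta)=\inf\{\|\theta\cdot\mathbf e+f\|: f\text{ nondecreasing on }J\}.$$

LEMMA 6. *If $|h|\to\infty$ and $h/|h|\to\theta$, then*
$$\limsup\ \theta\cdot\nabla F_n(h)/|h|\le-\sum_Jd_J(\theta)^2 .$$

PROOF. Put $x=\xi/\rho$. By (10), there is a constant $K$ for which
$$E_\eta\int_J|x|I\{|x|>K\}\,d\nu\to0. \tag{12}$$
Let $\phi$ be the identity on $[-K,K]$, zero outside $[-2K,2K]$, and linear in between. Then $\phi(x)$ is a fixed linear combination of three ramps in $\lambda$, each with $u$ of order $\rho/\sqrt n$. Lemma 3 gives $E_\eta\int\phi(x)\,dR\to0$.

By (S) and (8), the part of this integral outside $J$ is $o(\rho)$ in mean. Since $\int_J\phi(x)\,dW_n$ is bounded, (11) yields
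$$E_\eta\int_J\phi(x)(x+\theta\cdot\mathbf e)\,d\nu\to0 .$$
Let $x^K$ be $x$ truncated at $\pm K$, which is nondecreasing. Using (11), the last display and (12),
$$\begin{aligned}\rho^{-1}\int_J\theta\cdot\mathbf e\,d\bar R&=-E_\eta\int_J\{\phi(x)+\theta\cdot\mathbf e\}(x+\theta\cdot\mathbf e)\,d\nu+o(1)\\&=-E_\eta\|x^K+\theta\cdot\mathbf e\|^2+o(1)\ \le\ -d_J(\theta)^2+o(1).\end{aligned}$$
The summable bound in Lemma 5 allows this to be added over the flats. □

5.2 *Fixed values of $h$.* For a finite measure $\mu$ on $J$, let $\xi_\mu$ be the function $\mu(a,\cdot]$ minus its $\nu$-average over $J$. Define
$$\Xi_J(h)=\int\exp\Big\{W(\xi_\mu+h\cdot\mathbf e_J)-\tfrac12\|\xi_\mu+h\cdot\mathbf e_J\|^2\Big\}\,\mathcal L_J(d\mu). \tag{13}$$

To work with a probability measure, choose a bounded, strictly increasing $g$ on $J$ with $\int_Jg\,d\nu=0$. Put $G(v)=\int_v^bg\,d\nu$, so that $\langle g,\xi_\mu\rangle=\mu(G)$. The function $G$ lies between positive multiples of $(v-a)(b-v)$. Thus $\log G$ is $\alpha$-integrable on $J$, by (A3).

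By (1), $P_J\propto\exp\{-\mu(G)\}\mathcal L_J$ defines a probability measure. Up to a finite positive factor, $\Xi_J(h)$ equals $\int f\,dP_J$, where
$$f(\mu)=\exp\{W(\xi_\mu)+\langle g-h\cdot\mathbf e_J,\xi_\mu\rangle-\tfrac12\|\xi_\mu\|^2\}.$$
Let $\mu^\delta$ denote the restriction of $\mu$ to $(a+\delta,b-\delta]$.

LEMMA 7. *For almost every Brownian path $W$, the function $\Xi_J$ is finite, positive and smooth on $\mathbb R^d$. Moreover, for almost every $h$, one has $f(\mu^\delta)\to f(\mu)$ in $L_1(P_J)$ along some sequence $\delta\to0$.*

PROOF. Fix $h$. By the Cameron–Martin theorem, there is an equivalent law for $W$ under which $dW+(g-h\cdot\mathbf e_J)d\nu$ is Brownian on $J$, with variance measure $\nu$. Under this law, $f(\mu)$ and $f(\mu^\delta)$ have mean one for every $\mu$. Hence $\Xi_J(h)<\infty$ almost surely.

Also $f(\mu^\delta)\to f(\mu)$ pointwise. Scheffé's lemma on the product space gives convergence in $L_1(P_J)$ in probability with respect to $W$, and hence almost surely along a subsequence of $\delta=1/k$.

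Now apply Fubini's theorem in $h$. Apart from a Gaussian factor, $\Xi_J$ is a Laplace transform. Being finite almost everywhere, it is finite and smooth everywhere. □

LEMMA 8. *If $W$ and the fixed vector $h$ have the properties in Lemma 7, then $S_{n,J}\to\nabla\log\Xi_J(h)$.*

PROOF. By Lemma 5 and (11),
$$S_{n,J}=W(\mathbf e_J)-\langle\mathbf e_J,h\cdot\mathbf e_J\rangle-E_\eta\langle\mathbf e_J,\xi\rangle+o(1).$$
By (10), $\langle\mathbf e_J,\xi\rangle$ is bounded in $L_2$. It therefore suffices to show that its law converges to that of $\langle\mathbf e_J,\xi_\mu\rangle$ under the probability measure proportional to $fP_J$. Constants in this proof may depend on $h$.

*Step 1: coordinates.* Fix $\delta$ small and $K$ large. Put $a'=a+\delta$ and $b'=b-\delta$. Let $\zeta$ equal $\xi$ on $[a',b']$, extended by the constants $\xi(a')$ and $\xi(b')$ on either side. By (10), $\sup|\zeta|$ is tight and
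$$E_\eta\int_J|\xi-\zeta|\,d\nu\le C\delta^{1/3}. \tag{14}$$

Let $L=L_n\to\infty$ with $L\le n^{1/4}$. When $\sup|\zeta|\le K$, there is a unique nondecreasing $\xi^\circ$, vanishing on $[a',b']$, such that
$$\xi=\xi^\circ+\zeta\,(1-|\xi^\circ|/L)_+ . \tag{15}$$
Indeed, (15) rescales the levels above $-L$ before $a'$, and the levels below $L$ after $b'$. Put $\lambda^\circ=\lambda_J(1+\xi^\circ/\sqrt n)$. Then $A(\lambda^\circ)\le A(\lambda)+\lambda_JK$. Hence the event
$$\mathcal E=\{\sup|\zeta|\le K,\ A(\lambda^\circ)\le(1+\lambda_J)K\}$$
has posterior probability close to one for large $K$, uniformly in large $n$. It is a product set in the coordinates $(\xi^\circ,\zeta)$.

By (S), $L$ may be chosen to grow so slowly that $L$ times the length of $\{|\xi^\circ|<L\}\setminus J$ tends to zero, uniformly on $\mathcal E$.

*Step 2: the prior.* On $\mathcal E$, the measure $\mathcal L$ is uniformly $1+o(1)$ times a product of three measures. These are a measure for $\xi^\circ$, Lebesgue measure for $\zeta(a')$, and $\mathcal L_{(a',b']}$ for the increments of $\zeta$.

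To see this, consider the three time intervals in turn. On $(a',b']$, rescaling $\mu$ multiplies $\mathcal L_{(a',b']}$ by a constant. Given the path up to $b'$, the later part of $\xi^\circ$ comes from the later increments by a change of level with $\kappa=O(K/L)$, followed by a fixed rescaling. Lemma 1 applies to this part.

For $[0,a']$, let $r=\log\{1+\zeta(a')/L\}$. Let $m$ be the joint measure of $r$ and the restriction of $\xi^\circ$ to $[0,a']$, on the set $\zeta(a')>-L$. Multiplying $\xi+L$ by $\exp s$ wherever it is positive adds $s$ to $r$ and fixes $\xi^\circ$. By Lemma 1, this changes $m$ by a factor $\exp O(|s|)$. So for $\Psi\ge0$ vanishing when $|r|>\epsilon=2K/L$,
$$\int\Psi\,dm=\frac1{2\epsilon}\iint\Psi(r,\xi^\circ)I\{|r+s|\le\epsilon\}\,ds\,dm=\frac{1+o(1)}{2\epsilon}\int_{|r|\le\epsilon}\Big[\int\Psi(s,\xi^\circ)\,ds\Big]dm .$$
Since $dr=\{1+o(1)\}\,d\zeta(a')/L$, the product form follows.

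*Step 3: the likelihood.* Put $\psi=\sqrt n(\lambda/\lambda^\circ-1)$ on $\{|\xi^\circ|<L\}$, and $\psi=0$ elsewhere. Let $R^\circ$ be the residual measure of $\lambda^\circ$. On $\mathcal E$, the supremum and variation of $\psi$ are at most $CK$. Expansion of (2) gives
$$H(\lambda)-H(\lambda^\circ)=\int\psi\,dR^\circ-\frac1{2n}\int\psi^2\,dN+o(1).$$
The contribution from outside $J$ is $o(1)$, by (8) and the choice of $L$.

On $J$, the bound (10) applies to $\xi^\circ$. Thus $\xi^\circ$ has a fixed integrable envelope, and $\psi-\zeta\to0$ locally uniformly. Using (R1) and (11), uniformly on $\mathcal E$,
$$H(\lambda)-H(\lambda^\circ)=\int_J\zeta\,dW-\langle\zeta,h\cdot\mathbf e\rangle-\tfrac12\|\zeta\|^2+\epsilon_1\zeta(a')-\epsilon_2\zeta(b')+o(1),$$
where
$$\epsilon_1=-\int_a^{a'}\xi^\circ\,d\nu\ge0,\qquad \epsilon_2=\int_{b'}^b\xi^\circ\,d\nu\ge0 .$$
For large $n$, (15) gives $|\xi^\circ|\le2|\xi-\zeta|$. Hence, by (14),
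$$E_\eta[(\epsilon_1+\epsilon_2)I_{\mathcal E}]\le C\delta^{1/3}. \tag{16}$$

*Step 4: removing the edges.* Replace the coordinate $\zeta(a')$ by the $\nu$-average $x$ of $\zeta$ over $J$. Steps 2 and 3 describe the posterior law of $\zeta$ given $\mathcal E$ and $\xi^\circ$. Up to $o(1)$ in total variation, it is the law of $x+\xi_{\mu^\delta}$ under the probability measure proportional to
$$k(x)f(\mu^\delta)\exp\{\epsilon_1\zeta(a')-\epsilon_2\zeta(b')\}\,I\{\sup|\zeta|\le K\}\,dx\,P_J(d\mu). \tag{17}$$
Here $k$ is a fixed normal density.

Since $\zeta(a')\le x\le\zeta(b')$, the exponential factor is at most $\exp|x|$ when $\epsilon_1,\epsilon_2\le1$. Also $\sup|\zeta|\le|x|+\mu(J)$. So the exponential factor and the indicator tend pointwise to one as $\epsilon_1,\epsilon_2\to0$ and $K\to\infty$, uniformly in $\delta$. If in addition $\delta\to0$ along the sequence of Lemma 7, then (17) converges in total variation to $k(x)f(\mu)\,dx\,P_J(d\mu)$.

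Let $n\to\infty$, then $K\to\infty$, and then $\delta\to0$ along that sequence. In view of (14) and (16), the required convergence in law follows. □

## 6. Posterior Analysis of the Regression Coefficient

The data are now random again. Let $p_n$ be the posterior density of $h=\sqrt n(\eta-\eta_0)$.

THEOREM 2. *Under (A1)–(A3), $(\Delta_n,p_n)$ converges in distribution in $\mathbb R^d\times L_1(\mathbb R^d)$ to $(\Delta,p_\infty)$, where*
$$p_\infty(h)\propto\exp\{h\cdot\Delta-\tfrac12h\cdot\Sigma h\}\prod_J\frac{\Xi_J(h)}{\Xi_J(0)} . \tag{18}$$
*The product is over the flats of $\lambda_0$ and almost surely converges locally uniformly. In particular, the posterior of $\eta$ contracts at the rate $n^{-1/2}$.*

PROOF. By Lemma 2, it suffices to prove $p_n\to p_\infty$ in $L_1$ along a regular sequence whose limit $W$ satisfies Lemma 7 for every flat.

By Lemma 5, the $F_n$ are uniformly Lipschitz on compact sets. By Lemmas 5 and 8, their gradients converge almost everywhere to $\sum_J\nabla\log\Xi_J$, and
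$$|\nabla\log\Xi_J(h)|\le C(1+|h|)\,\mathrm{Var}_J(\mathbf e).$$
The series therefore converges locally uniformly. Since $F_n(0)=0$, the Arzelà–Ascoli theorem shows that $F_n\to\sum_J\log\{\Xi_J/\Xi_J(0)\}$ locally uniformly.

By (R1) and (R2), for every sequence $h=o(\sqrt n)$,
$$\nabla_h\log\mathrm{PL}(\eta)=\Delta-\Sigma h+o(\rho). \tag{19}$$
Hence $M(\eta)/M(\eta_0)$ converges locally uniformly to the right side of (18).

Let $\sigma>0$ be the least eigenvalue of $\Sigma$. There are $K$ and $\epsilon>0$ such that, for large $n$,
$$h\cdot\nabla_h\log M(\eta)\le-\sigma|h|^2/2\qquad\text{whenever }K\le|h|\le\epsilon\sqrt n .$$
Otherwise, a sequence of exceptions with $|h|\to\infty$ and $h=o(\sqrt n)$ would contradict (19) and Lemma 6. Integration along rays gives $M(\eta)/M(\eta_0)\le C\exp(-c|h|^2)$ for $|h|\le\epsilon\sqrt n$.

Decrease $\epsilon$ so that $\pi$ is bounded on $|\eta-\eta_0|\le\epsilon$. The posterior mass outside this ball vanishes by (R4), and dominated convergence completes the proof. □

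The Bernstein–von Mises theorem is said to hold if the total variation distance between the posterior of $\eta$ and $N(\hat\eta,(n\Sigma)^{-1})$ tends to zero in probability.

THEOREM 3. *Under (A1)–(A3), the Bernstein–von Mises theorem holds if and only if $\mathbf e$ is constant on every flat of $\lambda_0$. Otherwise, the distance converges in distribution to an almost surely positive random variable. If $U$ is independent of $Z$, the condition is equivalent to the following: $\lambda_0$ is strictly increasing, or $\eta_0=0$.*

PROOF. By Theorem 2, the distance converges in law to the distance between $p_\infty$ and $N(\Sigma^{-1}\Delta,\Sigma^{-1})$. This vanishes exactly when the product in (18) is identically one. That is the case if every $\mathbf e_J$ is zero.

Suppose that $\mathbf e$ is not constant on some flat $J$. Then $d_J(\theta)>0$ for some unit vector $\theta$, because a nonconstant function and its negative cannot both be nondecreasing. If the product were identically one along a regular sequence as in the last proof, then $\nabla F_n(h)\to0$ for almost every $h$. A diagonal choice would give $h_n=o(\sqrt n)$ with $|h_n|\to\infty$, $h_n/|h_n|\to\theta$ and $\nabla F_n(h_n)\to0$. This contradicts Lemma 6.

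If $U$ is independent of $Z$, then $\mathbf e(t)$ is the mean of $Z$ under its law tilted by
$$\exp\Big\{\eta_0\cdot Z-\exp(\eta_0\cdot Z)\int_0^t\lambda_0\Big\}.$$
This mean is constant if $\eta_0=0$. Otherwise, on any flat,
$$\frac d{dt}\,\eta_0\cdot\mathbf e(t)=-\lambda_0(t)\,\mathrm{Cov}_t\{\eta_0\cdot Z,\exp(\eta_0\cdot Z)\}<0, \tag{20}$$
where $\mathrm{Cov}_t$ is covariance under the tilted law. □

6.1 *Coverage of credible intervals.* For $0<\gamma<1$, let $q_n(\gamma)$ be the posterior $\gamma$-quantile of a scalar $\eta$. Thus $[q_n(\gamma),\infty)$ has posterior probability $1-\gamma$. The case $\eta_0<0$ of the next theorem follows on replacing $Z$ by $-Z$.

THEOREM 4. *Assume (A1)–(A3), with $d=1$, $\eta_0>0$ and $U$ independent of $Z$. Suppose that $\lambda_0$ has at least one flat.*

*(i) Almost surely, $p_\infty$ is not a normal density. For every $\gamma$, the coverage $P\{q_n(\gamma)\le\eta_0\}$ converges to a limit strictly below $1-\gamma$.*

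*(ii) Let $\alpha=\omega\alpha_1$ with $\alpha_1$ fixed. This limit is at most $C\exp(-c\omega)$, where $c$ and $C$ do not depend on $\omega$, $\beta$ or $\pi$. Such a bound therefore also holds for the limiting upper bound on the coverage of equal-tailed intervals of any fixed level.*

PROOF. By (20), one may take $g=-\mathbf e_J$ in section 5.2. Call the resulting function $G_J$. Let $\Gamma_J$ be the probability measure proportional to $\exp\{W(\xi_\mu)-\|\xi_\mu\|^2/2\}\mathcal L_J(d\mu)$, and put
$$m_J(h)=\int\exp\{h\mu(G_J)\}\,\Gamma_J(d\mu),$$
$$\Sigma_1=\Sigma+\sum_J\|\mathbf e_J\|^2,\qquad \hat h=\Sigma_1^{-1}\Big\{\Delta+\sum_JW(\mathbf e_J)\Big\}.$$
Then $\hat h\sim N(0,1/\Sigma_1)$, and (18) becomes
$$p_\infty(h)\propto\exp\{-\tfrac12\Sigma_1(h-\hat h)^2\}\prod_Jm_J(h). \tag{21}$$

(i) Under $\Gamma_J$, the variable $\mu(G_J)$ is positive and nondegenerate. So $\sum_J\log m_J$ is strictly increasing and strictly convex. It cannot be a quadratic polynomial, and therefore $p_\infty$ is not normal.

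Let $Q=\int_{-\infty}^0p_\infty$ and $Q^*=\Phi(-\Sigma_1^{1/2}\hat h)$, where $\Phi$ is the standard normal distribution function. Then $Q^*$ is uniform on $(0,1)$, and $Q<Q^*$ by (21). Given $W$, both are continuous, strictly decreasing functions of the normal variable $\Delta$. Hence $P(Q=\gamma)=0$ and $P(Q<\gamma\le Q^*)>0$. By Theorem 2, the coverage converges to $P(Q\ge\gamma)<1-\gamma$.

(ii) Fix one flat $J$, and put $\tau=\omega\alpha_1(J)$. Consider the unnormalised $\Gamma_J$-mass of $\{\mu(G_J)\le c_1\sqrt\omega\}$. By (1), its expectation over $W$ is
$$\mathcal L_J\{\mu(G_J)\le c_1\sqrt\omega\}=\exp\Big\{-\omega\int_J\log G_J\,d\alpha_1\Big\}\frac{(c_1\sqrt\omega)^\tau}{\Gamma(\tau+1)} .$$
When $\sup|W|\le\sqrt\omega$, restricting to $\mu(J)\le\sqrt\omega$ shows that the normalising constant is at least $\exp(-C\omega)\,\omega^{\tau/2}/\Gamma(\tau+1)$.

Choose $c_1$ small. By Markov's inequality and the Gaussian tail of $\sup|W|$,
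$$\Gamma_J\{\mu(G_J)>c_1\sqrt\omega\}\ge\tfrac12$$
outside an event of probability at most $C\exp(-c\omega)$.

Let $s=\epsilon\sqrt\omega$. Outside another such event, $|\hat h|\le s$. The product in (21) is at most one for $h\le0$, and at least $m_J(s)$ for $h\ge s$. Off the two exceptional events, it follows that
$$Q\le\frac{1}{m_J(s)\,\Phi(-2s\Sigma_1^{1/2})}\le C\exp\{-c_1\epsilon\omega+C\epsilon^2\omega\}.$$
For a small fixed $\epsilon$, this is below $\gamma$ for all large $\omega$. Hence $P(Q\ge\gamma)\le C\exp(-c\omega)$. An equal-tailed interval of level $1-2\gamma$ is contained in $[q_n(\gamma),\infty)$, so the bound applies to it too. □

REMARK 1. The simplest example has two groups with exponential lifetimes of different rates, followed until time one, and a homogeneous gamma process prior with $\alpha(dv)=\omega\,dv$. The posterior of the log hazard ratio is $\sqrt n$-consistent, and Cox's interval has the correct limiting coverage. Yet for a sufficiently large fixed $\omega$, the 95% equal-tailed credible interval covers the truth less than 1% of the time in all large samples. No choice of $\beta$ or $\pi$ allowed by (A3) repairs this, since neither appears in (18).

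REMARK 2. The limits are for a fixed truth and a fixed prior, and no uniformity in either is asserted. The calculus of James (2003) also admits other kernels, infinite shape measures, unbounded follow-up and time-dependent covariates. These are not covered here.
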